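# Positive Sparse Recovery Over Continuous Dictionaries – How Much to Discretize

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse recovery over a continuous dictionary is often carried out by $\ell_1$ minimization on a grid. We ask how many points a signal-independent grid needs, however they are placed, for this program to recover every mixture of at most $k\ge2$ positive sources in a fixed interior ball of $\mathbb R^d$ to transport error $\varepsilon$. The data are noise-free, and no separation is assumed. For a class of smooth dictionaries that includes Fourier and normalized Gaussian atoms with enough samples, $O(\varepsilon^{-\gamma}\log(1/\varepsilon))$ random points suffice, where $\gamma=\max\{k(d-1)+1,(k-1)d\}$. This exponent is optimal for every dictionary in the class if the solver's tolerance is any fixed positive fraction of the discretization gap. For exact solutions, it is optimal for every such dictionary when $k\le d+1$, and for some such dictionary for each $k$ and $d$. When $d\ge2$, product grids are worse by a power of $\varepsilon$.**

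## I. Introduction

Power spectra and fluorescence images are often modeled as positive mixtures of a few continuously parameterized atoms. Positivity makes these models identifiable under weak conditions. With enough noise-free measurements, convex optimization over measures recovers the sources exactly, however close together they are [4]–[7].

The simplest way to compute with this model is to restrict the sources to a grid. Tang, Bhaskar and Recht [1] showed that, when the continuous solution is unique, the grid solutions converge to it and their mass gathers around its atoms. Using [2], they also gave rates for the LASSO dual. They gave no rate for the recovered measure, and their imaging experiment sets the grid spacing equal to the target resolution $\varepsilon$. That rule uses about $\varepsilon^{-d}$ points.

Later work does not determine how many points are needed uniformly over signals. Duval and Peyré [3] describe thin-grid solutions for a fixed nondegenerate signal. The noise sensitivity of close positive sources has been studied without a grid [8], [9] and for sources lying on the grid [10]. The best uniform guarantee we know of treats the mismatch of a grid with spacing $\rho$ as noise of size $\rho^2$. Moment comparison inequalities [11], [12] then give error $O(\rho^{1/k})$, so $O(\varepsilon^{-kd})$ points suffice. This leaves the optimal exponent anywhere between $d$ and $kd$.

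We improve both ends. Under the assumptions of Section II, the answer is
$$\gamma=\max\{k(d-1)+1,\ (k-1)d\}=kd-\min\{d,k-1\},\tag{1}$$
provided that $k\le d+1$ or the solver has a positive relative tolerance. For exact solutions with $k>d+1$, it is the best exponent valid for the whole class of dictionaries.

The two terms in (1) have different causes. Nearly collinear grid points can imitate the sources between them, which forces an accurate grid to meet every interior cylinder of length about $\varepsilon$ and radius about $\varepsilon^k$. The mismatch of one isolated source can also mask a distant group of $k-1$ sources, which brings in balls of radius about $\varepsilon^{k-1}$. Our upper bound shows that no other arrangement of sources is more demanding.

Section II fixes the model. Section III states and proves the bounds. Section IV applies them to the two dictionaries used in the experiments of [1], and Section V records what remains open.

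## II. Signal Model and Problem Setup

Let $B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^d$. The atoms $a(\omega)$ are indexed by a compact set $\Omega\supset B_4$, and $\Phi$ is a sensing matrix. Fix $k\ge2$. The signal $\mu^\star$ belongs to the set $\mathcal P_k$ of probability measures on $B_1$ with at most $k$ atoms, and we observe $y=\int\Phi a\,d\mu^\star$.

Let $V$ be the real span of the real and imaginary parts of the entries of $\Phi a(\cdot)$, and let $n=\dim V$. Let $\Pi_j$ denote the polynomials of degree at most $j$. We fix norms on these spaces and assume the following.

**A1:** $V$ contains the constants. Its elements are continuous on $\Omega$ and $C^\infty$ on $B_4$, and only the zero element vanishes identically on $B_1$.

**A2:** There is a positive $W\in C^\infty(B_4)$ such that $Wp$ is the restriction of an element of $V$ for every $p\in\Pi_{2k}$.

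**A3:** There is a constant $C$ such that, for any $k$ points of $B_1$, some $v\in V$ vanishes at these points and satisfies $0\le v\le C$ on $\Omega$ and $v\ge1$ off $B_2$.

For a finite grid $G\subset\Omega$, discretized Basis Pursuit is the following program over real measures on $G$:
$$\text{minimize }\|\mu\|_{\rm TV}\quad\text{subject to }\int v\,d\mu=\int v\,d\mu^\star\ \ \forall v\in V.\tag{2}$$
Every feasible $\mu=\mu_+-\mu_-$ has $\|\mu\|_{\rm TV}=1+2\|\mu_-\|_{\rm TV}$.

With $\Omega$ in place of $G$, the unique solution is $\mu^\star$. Indeed, a solution must be positive, A3 confines it to $B_2$, the function $W\prod_j|\omega-\omega_j|^2$ confines it to the sources $\omega_j$, and interpolation determines its weights.

Write the optimal value of (2) as $1+2\eta$, so that $2\eta$ is the discretization gap. For $0\le\beta\le1$, a *$\beta$-solution* is a feasible $\mu$ with $\|\mu_-\|_{\rm TV}\le(1+\beta)\eta$. Its optimization error is at most $\beta$ times the gap, and the $0$-solutions are the exact solutions.

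We measure recovery in the bounded Lipschitz transport norm
$$\|\mu\|_{\rm BL}=\sup\Big\{\int f\,d\mu:\ |f|\le1,\ \operatorname{Lip}f\le1\Big\}.$$
Let $E_\beta(G)$ be the supremum of $\|\mu-\mu^\star\|_{\rm BL}$ over all $\mu^\star\in\mathcal P_k$ and all their $\beta$-solutions $\mu$. It is infinite if some program is infeasible. The quantity of interest is
$$m_\beta(\varepsilon)=\min\{|G|:E_\beta(G)\le\varepsilon\},$$
which is nondecreasing in $\beta$.

Positive constants $c,C$ depend only on $k$, $d$ and the measured dictionary, and may change from line to line. The accuracy $\varepsilon$ is always below a sufficiently small such constant.

## III. Size Bounds for Discretization

*Theorem 1:* Under A1–A3, with $\gamma$ as in (1):

1) $m_\beta(\varepsilon)\le C\varepsilon^{-\gamma}\log(1/\varepsilon)$ for $0\le\beta\le1$. Independent uniform points in $B_4$ attain this bound with probability tending to one as $\varepsilon\to0$.
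2) $m_\beta(\varepsilon)\ge c\,\beta^{(k-1)d}\varepsilon^{-\gamma}$ for $0<\beta\le1$.
3) $m_0(\varepsilon)\ge c\,\varepsilon^{-k(d-1)-1}$. This is $c\,\varepsilon^{-\gamma}$ when $k\le d+1$.
4) If $d=1$, then $m_0(\varepsilon)\ge c\,\varepsilon^{-(k-3/2)}$.

Moreover, for every $k\ge2$ and $d\ge1$, some dictionary satisfying A1–A3 has $m_0(\varepsilon)\ge c\,\varepsilon^{-\gamma}$.

The lower bounds follow from Theorems 2–4, and the upper bound from Theorem 5.

### A. Discretization

We call $G$ *$\rho$-dense* in a set if every point of the set is within $\rho$ of $G$. The *residual* of a measure $\sigma$ is the supremum of $|\int v\,d(\sigma-\mu^\star)|$ over $v\in V$ with $\|v\|\le1$.

*Lemma 1:* Let $G$ be $\rho_0$-dense in $B_1$, where $\rho_0$ is a small constant, and let $\mu^\star\in\mathcal P_k$.

1) If a positive measure $\sigma$ on $G$ has residual at most $u$, some feasible $\mu$ has $\|\mu-\sigma\|_{\rm TV}\le Cu$. In particular, $\eta\le Cu$.
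2) Some $Q\in V$ satisfies $\|Q\|\le C$, $0\le Q\le1$ on $G$, and $\int Q\,d\mu^\star=-\eta$. It vanishes on the support of $\mu_+$ for every exact solution $\mu$.
3) Let $\mu$ be feasible, and put $h=\|\mu_-\|_{\rm TV}$ and $\nu=\mu_+|_{B_2}$. Then $\|\mu-\nu\|_{\rm TV}\le Ch$ and
$$\Big|\int Wp\,d(\nu-\mu^\star)\Big|\le Ch\|p\|\qquad(p\in\Pi_{2k}).\tag{3}$$

*Proof:* A1 and equivalence of norms give $\|v\|\le C\max_G|v|$ on $V$. By Hahn–Banach, any functional of norm $u$ on $V$ is represented by a measure on $G$ of total variation at most $Cu$. This proves 1). Part 2) is linear programming duality and complementary slackness, together with the same norm inequality. For 3), integrating the function from A3 gives $\mu_+(\Omega\setminus B_2)\le Ch$, and A2 then gives (3). ∎

The notation $\nu=\mu_+|_{B_2}$ is used throughout. Testing against the tent functions $(r-|\cdot-\omega|)_+$ gives two further facts when $E_0(G)\le\varepsilon$:

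- The grid is $\varepsilon$-dense in $B_1$.
- For an exact solution, $\nu$ has mass at least $c/2$ within $2\varepsilon/c$ of any source of mass at least $c$. We call this the *mass bound*.

The next lemma is the classical variational description of Delaunay cells; see [13].

*Lemma 2:* Let $G$ be $\rho$-dense in the ball of radius $2\rho$ about $\omega_0$. There are a probability measure $\sigma_0$ on $G$, with mean $\omega_0$ and total variance $r^2$, and a quadratic $q_0=|\cdot-\bar\omega|^2-\varrho^2$ with $r\le\varrho\le\rho$, such that
$$q_0\ge0\text{ on }G,\qquad q_0=0\text{ on }\operatorname{supp}\sigma_0,\qquad q_0(\omega_0)=-r^2 .$$

*Proof:* Every open half-space with $\omega_0$ on its boundary contains a grid point, so $\omega_0\in\operatorname{conv}G$. Minimize the variance over probability measures on $G$ with mean $\omega_0$. Linear programming duality supplies $q_0$, and $q_0(\omega_0)=-r^2$ gives $r\le\varrho$. The ball $\{q_0<0\}$ misses $G$. If $\varrho>\rho$, shrinking this ball toward $\omega_0$ contradicts the density assumption. ∎

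By Taylor's theorem, replacing $\delta_{\omega_0}$ with $\sigma_0$ changes the integral of a smooth function by $O(r^2)$.

### B. Lower Bound From Thin Cylinders

Write $\omega=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ in any orthonormal coordinates. Interlacing measures with equal moments are a standard source of lower bounds for noisy data [11]. Here we place one of the two measures on the grid.

*Lemma 3:* Let $1\le k'\le k$ and $0<\Delta^{k'}\le r\le c$. Let $z=\Lambda(t)$ be a line of slope at most $1$ with $(s,\Lambda(s))\in B_{3/4}$. Suppose that $G$ contains points $(t_i,\Lambda(t_i)+\zeta_i)$, $0\le i\le k'$, with
$$|t_i-s-(4i-2)\Delta|\le\Delta,\qquad|\zeta_i|\le r .$$

1) There are a probability measure $\xi'$ on these points and a probability measure $\xi$ with $k'$ atoms in $B_1$ such that
$$\Big|\int v\,d(\xi'-\xi)\Big|\le Cr^2\|v\|_{C^{2k}(B_1)}$$
for every smooth $v$. The atoms of $\xi$ have abscissae $s_j=s+4(j-1)\Delta$, have masses at least $c$, and lie within $Cr$ of the line. These constants depend only on $k$ and $d$.

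2) If $k'=k$ and $E_0(G)\le\varepsilon$, then $G$ contains a point with $|t-s|\le C_0\varepsilon$ and $|z-\Lambda(t)|\le C_0r$.

*Proof:* The nodes interlace as $t_0<s_1<t_1<\dots<s_{k'}<t_{k'}$, and all their mutual distances are comparable to $\Delta$. The divided difference on these nodes therefore has alternating coefficients of size comparable to $\Delta^{-2k'}$. Normalizing it gives probability vectors $(\sigma_i)$ and $(c_j)$, with $c_j\ge c$, such that
$$\sum_i\sigma_ig(t_i)-\sum_jc_jg(s_j)=O(\Delta^{2k'}\|g\|_{C^{2k'}}).$$

Let $L_j$ be the Lagrange basis for $s_1,\dots,s_{k'}$, and put
$$\zeta_j'=c_j^{-1}\sum_i\sigma_iL_j(t_i)\zeta_i=O(r).$$
Give $\xi'$ the weights $\sigma_i$, and let $\xi$ have mass $c_j$ at $(s_j,\Lambda(s_j)+\zeta'_j)$.

For $\|v\|_{C^{2k}}\le1$, expand
$$v(t,\Lambda(t)+\zeta)=g(t)+\langle g_1(t),\zeta\rangle+O(|\zeta|^2).$$
The first term contributes $O(\Delta^{2k'})$ to $\int v\,d(\xi'-\xi)$. The second contributes
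$$\sum_i\sigma_i\Big\langle g_1(t_i)-\sum_jL_j(t_i)g_1(s_j),\ \zeta_i\Big\rangle=O(\Delta^{k'}r).$$
All three contributions are $O(r^2)$, which proves 1).

For 2), take $\mu^\star=\xi$. Lemma 1 gives $\eta\le Cr^2$, so an exact solution satisfies $\int|z-\Lambda(t)|^2d\nu\le Cr^2$ by (3). The mass bound at the first source now gives the required point. ∎

Lemma 3 produces one grid point from $k+1$ nearly collinear ones. An arbitrary grid need not contain such points where we want them. The next proof finds them with random lines, one scale at a time.

*Theorem 2:* Under A1–A3, suppose $E_0(G)\le\varepsilon$. In any orthonormal coordinates, every $(s,z_0)\in B_{1/2}$ has a grid point $(t,z)$ with
$$|t-s|\le C\varepsilon,\qquad|z-z_0|\le C\varepsilon^k .$$

*Proof:* For $d=1$ this is $\varepsilon$-density. Let $d\ge2$, and enlarge $C_0$ so that $C_0\ge2\sqrt d$. Let $H(w,\varrho)$ be the statement that every $(s,z_0)\in B_\varrho$ has a grid point with $|t-s|\le C_0\varepsilon$ and $|z-z_0|_\infty\le w$. We know $H(\varepsilon,3/4)$. We will find a constant $C_2$ such that
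$$H(w,\varrho)\Rightarrow H(w/2,\varrho-C_2\varepsilon)\quad\text{if }C_2\varepsilon^k\le w\le\varepsilon,\ \varrho\le3/4.\tag{4}$$
Applying (4) $O(\log(1/\varepsilon))$ times proves the theorem.

Fix a point of $B_{\varrho-C_2\varepsilon}$ and move it to the origin. Divide $t$ by $C_0\varepsilon$ and $z$ by $2w$. The argument below takes place in a bounded window of the new coordinates, whose size is fixed before $C_2$ is chosen. By $H(w,\varrho)$, the grid meets every set $[\tau-1,\tau+1]\times I$ in this window, where $I$ is an axis-parallel unit cube.

Let $U_\tau(r)$ be the $\ell_\infty$ neighborhood of radius $r$ of the $z$-coordinates of the grid points with $|t-\tau|\le1$. Lemma 3 has the following consequence, with $C_1\ge1$ depending only on $C_0$ and $d$.

> **(P)** Let $|b|_\infty\le\kappa\le r\le1$ and $K\ge2$. Suppose that each of the $k+1$ intervals $|\tau'-\tau-(4i-2)K|\le K/2$ contains a $\tau'$ with $u+b(\tau'-\tau)\in U_{\tau'}(r)$. Then $u\in U_\tau(C_1r)$.

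To see this, apply the lemma in the original coordinates with $\Delta=KC_0\varepsilon$ and transverse radius $4\sqrt d\,wr$. For fixed $\kappa$ and $K$, its hypotheses hold once $C_2$ is large and $\varepsilon$ is small. We fix $\kappa\le1/(4C_1^2)$ with $1/\kappa$ an integer.

*Step 1: most points are close to the grid.* We claim that, for some constant $A$, the set $U_\tau(C_1\kappa)$ covers all but a fraction $1/(k+2)$ of any axis-parallel cube $S$ of side at least $A$ in the window.

Put $\theta=\kappa^{d-1}$. For each $\tau'$, select from every integer unit cube one subcube of side $\kappa$ contained in $U_{\tau'}(\kappa)$. Their union $Y_{\tau'}$ has density $\theta+O(1/L)$ in every axis-parallel cube of side $L$.

Choose $u$ uniformly in $S$ and $b$ independently and uniformly in $[-\kappa,\kappa]^{d-1}$. Set $z(\tau')=u+b(\tau'-\tau)$. In each interval of (P), take $J$ abscissae spaced $K/J$ apart, and consider the events $z(\tau')\in Y_{\tau'}$.

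The law of $(z(\tau'),b)$ is within $O(K/A)$ of that of $(u,b)$ in total variation. For distinct abscissae, $b(\tau''-\tau')$ is uniform on a cube of side at least $2\kappa K/J$. Hence each event has probability $\theta+O(K/A)$, and each pair of events has probability $\theta^2+O(J/(\kappa K)+K/A)$.

By Chebyshev's inequality, the probability that none of the $J$ events in an interval occurs is at most $1/(J\theta)+o(1)$ as $K\to\infty$ and $A/K\to\infty$. Choose $J$, then $K$, then $A$, so that this is below $1/((k+1)(k+2))$. A union bound and (P) prove the claim.

*Step 2: the origin is close to the grid.* Choose $K'\ge2$ with $4\kappa K'\ge A$, and put $\tau_i=(4i-2)K'$ for $0\le i\le k$. For random $b$ as above, $b\tau_i$ is uniform on a cube of side at least $A$. By Step 1 and a union bound, some $b$ satisfies $b\tau_i\in U_{\tau_i}(C_1\kappa)$ for every $i$. Now (P) gives
$$0\in U_0(C_1^2\kappa)\subset U_0(1/4).$$
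Undoing the scaling proves (4). ∎

*Corollary 1:* Under A1–A3, $E_0(G)\le\varepsilon$ implies $|G|\ge c\,\varepsilon^{-k(d-1)-1}$. If also $d\ge2$ and $G=G_1\times\dots\times G_d$, then $|G|\ge c\,\varepsilon^{-kd}$.

*Proof:* For the first bound, pack disjoint cylinders. For the second, cylinders parallel to an axis other than the $i$th show that $G_i$ is $C\varepsilon^k$-dense in $[-1/2,1/2]$. ∎

### C. Lower Bounds From an Isolated Source

*Theorem 3:*

1) Under A1–A3, if $0<\beta\le1$ and $E_\beta(G)\le\varepsilon$, then $G$ is $C(\varepsilon/\beta)^{k-1}$-dense in $B_{1/2}$.
2) For every $k\ge2$ and $d\ge1$, there is a dictionary satisfying A1–A3 for which $E_0(G)\le\varepsilon$ implies that $G$ is $C\varepsilon^{k-1}$-dense in a fixed ball.

*Proof:* Both parts follow from $\varepsilon$-density if $k=2$, so let $k\ge3$. Apply Lemma 2 at $\omega_0\in B_{1/2}$. Then $\operatorname{dist}(\omega_0,G)\le r\le\varepsilon$. We must bound $\Delta=r^{1/(k-1)}$, and we may assume that it exceeds a large multiple of $\varepsilon$.

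Choose a point of norm $1/3$ at distance at least $1/3$ from $\omega_0$. Near it, Theorem 2 supplies the grid points required by Lemma 3 with $k'=k-1$. Put
$$\mu^\star=\tfrac12(\delta_{\omega_0}+\xi),\qquad\sigma=\tfrac12(\sigma_0+\xi').$$
The grid measure $\sigma$ has residual $O(r^2)$. The supports of $\xi$ and $\xi'$ are at least $\Delta$ apart, so $\|\sigma-\mu^\star\|_{\rm BL}\ge(\Delta-r)/2$. Any measure within $O(r^2)$ of $\sigma$ in total variation therefore has error at least $\Delta/4$.

*Part 1.* Lemma 1 gives a feasible $\mu'$ with $\|\mu'_-\|_{\rm TV}\le Cr^2$ and error at least $\Delta/4$. The polynomial
$$p=q_0\prod_{\omega'\in\operatorname{supp}\xi}|\cdot-\omega'|^2$$
has degree $2k$, is nonnegative on $G$, and satisfies $\int Wp\,d\mu^\star\le-cr^2$. Thus (3) gives $\eta\ge cr^2$.

If $\hat\mu$ is an exact solution, then $(1-\theta)\hat\mu+\theta\mu'$ is a $\beta$-solution for $\theta=c\beta$. Its error is at least $\theta\Delta/4-\varepsilon$. Hence $\Delta\le C\varepsilon/\beta$.

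*Part 2.* Take $\Omega=B_4$. Fix a finite set $F\subset B_{0.9}\setminus B_{0.6}$ on which no nonzero $p\in\Pi_{2k}$ vanishes identically. By compactness, there are $\rho_1,c_1>0$ with the following property. If $p\in\Pi_{2k}$ is nonnegative on a finite $\rho_1$-dense subset $X$ of $B_1$, then its average over $F$ is at least $c_1\|p\|$. By Farkas' lemma, every functional on $\Pi_{2k}$ within $c_1$ of this average is represented by a positive measure on $X$.

Choose smooth functions $\psi,\chi$ with values in $[0,1]$. Let $\psi$ equal $1$ near $F$ and vanish outside a very small neighborhood of $F$. Let $\chi$ equal $1$ on $B_{1/(4N)}$ and vanish off $B_{1/(2N)}$, where $N$ is a large constant. For small $\varepsilon$, the set $X$ of grid points in $B_1$ with $\chi=\psi=0$ is $\rho_1$-dense in $B_1$.

Let $\Phi=I$, and let the entries of $a$ be a basis of
$$V=\Pi_{2k}+\chi\Pi_1+\mathbb R\,(\psi+N^2|\omega|^2\chi).$$
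Assumptions A1–A3 hold with $W=1$.

Now take $\omega_0\in B_{1/(8N)}$ and put $h=N^2r^2/2$. The function $\psi+N^2\chi q_0$ belongs to $V$, lies in $[0,1]$ on $G$, and has integral $-h$ against $\mu^\star$. Hence $\eta\ge h$.

Let $\pi_-$ be the uniform probability measure on grid points nearest to the points of $F$. As a functional on $\Pi_{2k}$, the measure $\pi_--(\sigma-\mu^\star)/h$ is within $C(\varepsilon+N^{-2})$ of the average over $F$, with $C$ independent of $N$. For large $N$, it is therefore represented by a probability measure $\pi_+$ on $X$. Set
$$\mu=\sigma+h(\pi_+-\pi_-).$$

This measure agrees with $\mu^\star$ on $\Pi_{2k}$ by construction, and on $\chi\Pi_1$ because $\sigma_0$ has mean $\omega_0$. On the last generator of $V$, the discrepancy is $N^2r^2/2-h=0$. Since $\|\mu_-\|_{\rm TV}\le h$, it is an exact solution. Its error is at least $\Delta/4$, so $\Delta\le4\varepsilon$. ∎

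Part 2 exhibits one inaccurate optimal solution, and other optimal solutions may be accurate. In one dimension, a slightly weaker bound holds for every dictionary. Its proof, like that of Theorem 2, uses only one accurate exact solution per signal, so no rule for breaking ties avoids it.

*Theorem 4:* Under A1–A3, let $d=1$, $k\ge3$ and $E_0(G)\le\varepsilon$. Then $G$ is $C\varepsilon^{k-3/2}$-dense in $[-1/2,1/2]$.

*Proof:* Let $2r\le2\varepsilon$ be the length of the longest gap of $G$ meeting $[-1/2,1/2]$. Translate and reflect so that this gap is $(-r,r)$ and every gap meeting $[0,1/4]$ has length at most $2r$.

Fix a small $D$ and a large $K$. The constants below do not depend on them, and $\varepsilon$ is small in terms of both. Define $\Delta$ and $\Theta$ by
$$\Theta=r^2D^{2k-2}=\Delta^{2k-3}D^3.$$
It suffices to rule out $\Delta\ge K\varepsilon$.

Put $s_0=0$ and $s_j=D+4j\Delta$ for $1\le j<k$. Interlace these with the grid points $\pm r$ and one grid point from each interval $[s_j+\Delta,s_j+3\Delta]$, $j\ge1$. All coefficients of the divided difference on these $2k+1$ nodes have size comparable to $1/\Theta$. As in Lemma 3, we obtain a signal on the $s_j$ with masses at least $c$ and $\eta\le C\Theta$.

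Take an exact solution, and let $P=\prod_{j=0}^{k-1}(t-s_j)$. The mass bound at $0$ and (3) give
$$c\Theta\le\int WP^2d\nu\le C\eta\le C\Theta.\tag{5}$$

The polynomial $T=P^2/(s_1-t)$ vanishes at all sources, so $|\int WT\,d\nu|\le C\Theta$. It is nonnegative for $t\le s_1$, and the mass near $0$ contributes at least $c\Theta/D$. For small $D$, it follows that
$$\int_{t>s_1}W|T|\,d\nu\ge c\Theta/D.$$

By (5), the range $t-s_1\ge C'D$ contributes at most $C\Theta/(C'D)$. On $0<t-s_1\le8k\Delta$ we have $|T|\le CD^2\Delta^{2k-4}\min_j|t-s_j|$. Accuracy gives $\int\min_j|t-s_j|\,d\nu\le C\varepsilon$, so this range contributes at most $C\Theta/(KD)$. For large $C'$ and $K$, the measure $\nu$ must therefore have an atom $s_k$ with $8k\Delta<s_k-s_1<C'D$.

The dual solution $Q$ thus vanishes at a grid point within $C\varepsilon$ of each of $s_0,\dots,s_k$. It is nonnegative at the neighboring grid points, so it has at least two zeros, counted with multiplicity, within $C\varepsilon$ of each $s_j$. These $k+1$ groups of zeros are disjoint.

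If $Q(s_j)<0$ for some $j<k$, then $Q$ has a zero within $2r$ on each side of $s_j$. Apply the interpolation remainder formula to these two zeros and to $2k$ zeros from the other groups. It gives $|Q(s_j)|\le Cr^2D^{2k}$. Hence $\eta=-\int Q\,d\mu^\star\le CD^2\Theta$, which contradicts (5) for small $D$. ∎

### D. Rate of Convergence

We measure the fineness of a grid by the volume on which a dual constraint can be violated unnoticed:
$$\operatorname{disp}(G)=\sup\big\{\operatorname{vol}\{\omega\in B_4:Q(\omega)<0\}:\ Q\in V,\ Q\ge0\text{ on }G\cap B_4\big\}.$$
This quantity is familiar from constraint sampling [15].

The sets $\{Q<0\}$ have VC dimension at most $n$. The $\epsilon$-net theorem [14] states that, for such a class, $m$ independent samples meet every set of probability at least $Cn\log(m)/m$, except with probability at most $1/m$. Uniform samples from $B_4$ therefore have $\operatorname{disp}(G)\le C\log(m)/m$ with high probability. The next theorem then gives part 1 of Theorem 1.

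*Theorem 5:* Under A1–A3, if $\operatorname{disp}(G)\le c$, then
$$E_1(G)\le C\operatorname{disp}(G)^{1/\gamma}.$$

The proof passes a curve through the sources. A large recovery error forces a lower bound on $\eta$, while the behavior of the dual solution along the curve forces a smaller upper bound. The first step adapts the projection and interpolation method of [11], [12].

*Proof:* Taking $Q=W(|\cdot-\omega_0|^2-r^2)$ shows that $G$ is $\rho$-dense in $B_3$, with $\rho=C\operatorname{disp}(G)^{1/d}$. Lemmas 1 and 2 give $\eta\le C\rho^2$.

Fix $\mu^\star$. Its $1$-solutions form a polytope, and the error is convex, so it is enough to consider a vertex $\mu$. A vertex has at most $n+1$ atoms. Otherwise, it could be perturbed in both directions without changing its measurements or its norm.

Let $e=\|\mu-\mu^\star\|_{\rm BL}$, which we may assume positive, and let $h=\|\mu_-\|_{\rm TV}\le2\eta$. Put $\delta=c_0e\le1$, with $c_0$ fixed in Step 1. We derive a contradiction from
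$$\operatorname{disp}(G)\le\kappa^{d+1}\delta^\gamma\tag{6}$$
when $\kappa$ is a sufficiently small constant. No constant below depends on $\kappa$. Since $\gamma\ge(k-1)d$, (6) implies
$$\rho+\sqrt h\le C\kappa\delta^{k-1}.\tag{7}$$

*Step 1: projection to a line.* The supports of $\nu$ and $\mu^\star$ contain at most $n+k+1$ points. By a union bound over their pairs, we can choose the $t$-axis so that $|t-t'|\ge c|\omega-\omega'|$ for any two of them. Let $\alpha$ and $\alpha'$ be the projections of $W\mu^\star$ and $W\nu$ onto this axis. By (3), their moments up to order $2k$ differ by $O(h)$.

On these finitely many points, any test function for $\|\cdot\|_{\rm BL}$, divided by $W$, is a bounded $C$-Lipschitz function of $t$. Hence there is a $1$-Lipschitz $f:\mathbb R\to[-1,1]$ with
$$e\le Ch+C\int f\,d(\alpha'-\alpha).$$
Mollify $f$ to obtain $f_\delta$ with $|f-f_\delta|\le\delta$ and $|f_\delta^{(j)}|\le C\delta^{1-j}$ for $1\le j\le k$.

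Interpolate $f_\delta$ at any nodes $u_1,\dots,u_j\in[-1,1]$, where $j\in\{k-1,k\}$. The interpolant has coefficients $O(\delta^{2-k})$. The remainder is $f_\delta[u_1,\dots,u_j,t]P_u(t)$, where $P_u=\prod_i(t-u_i)$ and brackets denote divided differences. By (7), $h\delta^{2-k}\le\delta$. For small $c_0$ we conclude that
$$\int\big|f_\delta[u_1,\dots,u_j,t]\,P_u(t)\big|\,d(\alpha+\alpha')\ge c\delta.\tag{8}$$

For $j=k-1$, the divided difference is $O(\delta^{2-k})$. Cauchy–Schwarz and (3) give
$$2\int P_u^2d\alpha+Ch\ge c\delta^{2k-2},$$
and (7) lets us absorb $Ch$. Consequently $\alpha$ has exactly $k$ atoms $s_1,\dots,s_k$. Let $\alpha_i$ be their masses and $D$ their diameter. With $P=\prod_i(t-s_i)$ and $P_i=P/(t-s_i)$, we have
$$\alpha_iP_i(s_i)^2\ge c\delta^{2k-2},\qquad D\ge c\delta.\tag{9}$$

Next take $j=k$ and $u_i=s_i$. Let $D(t)\ge D$ be the diameter of $\{s_1,\dots,s_k,t\}$. The recurrence for divided differences bounds the one in (8) by $C\delta^{2-k}/D(t)$. Thus
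$$\int\frac{|P(t)|}{D(t)}\,d\alpha'\ge c\delta^{k-1}.\tag{10}$$

*Step 2: a lower bound on $\eta$.* Let $z=\Gamma_j(t)$ be the polynomial curve of degree less than $j$ through the first $j$ sources. Write
$$\Gamma=\Gamma_k=\sum_{j=0}^{k-1}b_j\prod_{i\le j}(t-s_i).$$
The choice of axis gives $|b_0|,|b_1|\le C$. Let $R$ be the largest number in $(0,1]$ such that $|b_j|\le R^{1-j}$ for $2\le j<k$. In particular, $R=1$ if $d=1$ or $k=2$. Put $\lambda=D/R$. We claim that
$$\int\frac{|P(t)|}{D(t)}\,d\alpha'\le C\sqrt h\,(1+1/\lambda).\tag{11}$$

If $R=1$, this follows from $\int P^2d\alpha'\le Ch$. Otherwise, define the vector polynomials
$$Z_j=(z-\Gamma_j(t))\prod_{i>j}(t-s_i),\qquad2\le j\le k.$$
They have degree at most $k$, vanish at all sources, and have coefficients $O(R^{2-j})$. By (3) and Cauchy–Schwarz, $\int W|Z_j|\,d\nu\le CR^{2-j}\sqrt h$. Choose $2\le j<k$ with $|b_j|=R^{1-j}$. The identity
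$$b_jP=Z_j-(t-s_{j+1})Z_{j+1}$$
then proves (11).

Combining (7), (9), (10) and (11) gives
$$c\delta\le\lambda\le C\kappa,\qquad\eta\ge c\,\delta^{2k-2}\lambda^2.\tag{12}$$

*Step 3: the dual solution along the curve.* Let $Q$ be as in Lemma 1, and put $F=Q/W$. Its derivatives up to order $2k$ are bounded on $B_4$. Since $F$ is nonnegative at grid points, Lemma 2 gives $F\ge-C\rho^2$ on $B_2$.

As $\eta>0$, the function $F$ is negative at some source. At that source $|F|\le C\rho^2$, and a step of length $\rho$ against the gradient shows that $|\nabla F|\le C\rho$. By (7), (9) and (12), $\rho\le CR$.

Let $I=[s_1-c_1R,s_1+c_1R]$, where $c_1\le1$. On $I$ we have $|\Gamma^{(j)}|\le CR^{1-j}$ for $j\ge1$. Choose $c_1$ so that the curve stays in $B_2$ over $I$. For small $\kappa$ we also have $D\le c_1R/2$. Along this part of the curve, $|F|\le CR^2$ and $|\nabla F|\le CR$. By the chain rule, $q(t)=F(t,\Gamma(t))$ satisfies
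$$|q^{(j)}|\le CR^{2-j}\text{ on }I\quad(0\le j\le2k),\qquad\int q\,d\alpha=-\eta.\tag{13}$$

Set
$$w=\kappa\delta^{k-1}\lambda,\qquad\ell=\kappa\delta^{k-1}\lambda^{2-k}.$$
By (9) and (12), $w\le R$ and $\ell\le D$.

Suppose that $q<-w^2$ throughout a subinterval of $I$ of length $\ell$. For each $t$ in it, $F(t,\cdot)$ is negative on a half-ball of radius $cw$ about $\Gamma(t)$, namely the half on which its linear term is nonpositive. Hence
$$\operatorname{disp}(G)\ge c\,\ell w^{d-1}=c\,\kappa^d\delta^{(k-1)d}\lambda^{d+1-k}\ge c\,\kappa^d\delta^\gamma .$$
The last inequality uses $\lambda\ge c\delta$ when $k\le d+1$, and $\lambda\le1$ otherwise. This contradicts (6). So $q+w^2$ is nonnegative somewhere in every subinterval of $I$ of length $\ell$.

*Step 4: an upper bound on $\eta$.* Let $H$ be the Hermite interpolant of $q+w^2$ with a double node at each $s_i$. By (13), $|q+w^2-H|\le CR^{2-2k}P^2$ on $I$. The $j$th Newton coefficient of $H$ is $O(R^{2-j})$, so $|H|\le CR^{2-2k}P^2$ off $I$.

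For a suitable $M=CR^{2-2k}$, the polynomial $T=H+MP^2$ therefore dominates $q+w^2$ on $I$ and is nonnegative off $I$. It is thus nonnegative somewhere in every real interval of length $\ell$, and
$$\int T\,d\alpha=-\eta+w^2\alpha(\mathbb R).\tag{14}$$

Let $\bar T(t)$ be the average of $T$ over $[t-L\ell,t+L\ell]$. On this interval, $\{T<0\}$ has measure at most $(k+1)\ell$, and $\sup|T|$ is at most a constant $C_k$ times the average of $|T|$. For a large constant $L=L(k)$, it follows that $\bar T\ge0$ on $\mathbb R$.

Thus $\bar T=|p|^2$ for a complex polynomial $p$ of degree $k$ with leading coefficient $\sqrt M$. Inverting the averaging operator on polynomials of degree $2k$ gives
$$T=|p|^2+\sum_{j=1}^{2k}\theta_j\ell^j\,(|p|^2)^{(j)},\tag{15}$$
where the $\theta_j$ depend only on $k$.

Put $Y^2=\int|p|^2d\alpha$. Lagrange's formula reads
$$p=\sqrt M\,P+\sum_i\frac{p(s_i)}{P_i(s_i)}P_i ,$$
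and (9) bounds the coefficients in the sum by $CY\delta^{1-k}$. Since $\ell\le D$, for every $j\ge1$ and every $i$,
$$\ell^j|p^{(j)}(s_i)|\le C\ell\big(\sqrt M D^{k-1}+Y\delta^{1-k}D^{k-2}\big)\le C(w+\kappa Y).$$
Here we used $\ell\lambda^{k-1}=w$ and $\ell\delta^{1-k}D^{k-2}=\kappa R^{k-2}\le\kappa$.

Leibniz's rule in (15) now gives, for small $\kappa$,
$$\int T\,d\alpha\ge Y^2-CY(w+\kappa Y)-C(w+\kappa Y)^2\ge-Cw^2 .$$
By (14),
$$\eta\le Cw^2=C\kappa^2\delta^{2k-2}\lambda^2.$$
This contradicts (12) when $\kappa$ is small. Hence (6) fails, and $e\le C\operatorname{disp}(G)^{1/\gamma}$. ∎

*Proof of Theorem 1:* Part 1 was deduced above from Theorem 5, and part 3 is Corollary 1. A set that is $r$-dense in a fixed ball has at least $cr^{-d}$ points. Theorem 3 and Corollary 1 therefore give part 2 and the final assertion. Part 4 follows in the same way from Theorem 4, or from part 3 if $k=2$. ∎

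## IV. Examples

In both examples, A1–A3 hold after a smooth coordinatewise change of parameter $\vartheta\mapsto\omega$. Such a change preserves product grids and alters errors by at most a constant factor.

*Line spectral estimation.* Take the measurements $e^{i\langle j,\vartheta\rangle}$ with $j\in\mathbb Z^d$, $|j|_\infty\le f$ and $\vartheta\in[-\pi,\pi]^d$, where $f\ge k$. Let $\omega_i=4\tan(\vartheta_i/2)$ for $|\vartheta_i|\le\pi/2$, extended smoothly with positive derivative. A1 follows from analyticity in $\vartheta$. A2 holds with $W=\prod_i\cos^{2f}(\vartheta_i/2)$. For A3, use a multiple of $\prod_{l=1}^k\sum_i\sin^2((\vartheta_i-\vartheta_{l,i})/2)$.

*Single-molecule imaging.* Let $\vartheta$ range over a box. Take the pixel values $e^{-|j-\vartheta|^2/(2\sigma^2)}$, $j\in\{0,\dots,J\}^d$, where $J\ge2k$, and normalize each atom to unit total intensity. In the variables $u_i=e^{\vartheta_i/\sigma^2}$, the space $V$ consists of the quotients $p(u)/S(u)$. Here $p$ has degree at most $J$ in each variable, and $S$ is a fixed polynomial of this kind that is positive on the domain. Let $\omega$ be a shifted and rescaled copy of $u$, and let $W=1/S$. Then A1 and A2 hold, and a multiple of $W\prod_l|\omega-\omega_l|^2$ gives A3.

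The table lists the resulting exponents of $1/\varepsilon$ in the number of grid points, ignoring logarithms.

| $d$ | $k$ | Best grid, exact solutions | Best grid, $\beta>0$ | Product grids |
|---|---|---|---|---|
| 1 | 2 | 1 | 1 | – |
| 1 | 3 | between 3/2 and 2 | 2 | – |
| 2 | 2 | 3 | 3 | at least 4 |
| 2 | 3 | 4 | 4 | at least 6 |
| 2 | 4 | between 5 and 6 | 6 | at least 8 |
| 3 | 4 | 9 | 9 | at least 12 |

## V. Conclusions

Under A1–A3, uniform noise-free recovery of $k$ positive sources by discretized Basis Pursuit takes $\varepsilon^{-\gamma}$ grid points, up to constants and one logarithm, whenever $k\le d+1$ or the solver has a fixed positive relative tolerance. Random grids attain this exponent, and product grids in two or more dimensions do not.

For exact solutions with $k>d+1$, we have shown that $\gamma$ is optimal over the class of dictionaries, but we have not determined the exponent for Fourier or Gaussian atoms individually. The lower bounds concern the output of (2) on a grid chosen in advance. They do not limit adaptive refinement or later off-grid processing.
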